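# Complexity Dichotomies for Numerical Identification in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical identification asks whether a given covariance matrix determines the parameters of a linear structural causal model. Dörfler, van der Zander, Bläser, and Liśkiewicz proved this problem $\forall\mathbb R$-hard, using graphs in which nearly all pairs of variables are confounded. We ask which restrictions on the graph remove the hardness. We answer this for every subgraph-closed restriction of the bidirected part and for every subgraph-closed restriction of the directed part. For the bidirected part, the problem is solvable in polynomial time if the connected components have bounded size, and it is $\forall\mathbb R$-hard otherwise. In particular, it is hard when the bidirected edges form a path or a star. For the directed part, it is solvable in polynomial time if every graph has boundedly many nodes with a parent or is boundedly many edges away from in-degree one, and it is $\forall\mathbb R$-hard otherwise. The same boundaries hold for the identification of a single edge and for deciding whether the model fits the matrix at all.

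## 1 Introduction

When experiments are not available, causal effects have to be inferred from observations together with assumptions about the mechanism that produced them. A linear structural causal model (SCM) assumes equations $X_v=\sum_p\lambda_{p,v}X_p+\varepsilon_v$ and records the remaining assumptions in a mixed graph. A directed edge $p\to v$ permits a direct effect $\lambda_{p,v}$. A bidirected edge $v\leftrightarrow w$ permits a covariance $\omega_{v,w}$ between two errors, that is, confounding. The observed covariance matrix is

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.\tag{1}$$

Whether (1) determines $\Lambda$ depends on the data as well as on the graph. Take the instrumental variable model $1\to2\to3$, $2\leftrightarrow3$. If $\sigma_{1,2}\ne0$, then $\lambda_{2,3}=\sigma_{1,3}/\sigma_{1,2}$. If $\sigma_{1,2}=0$, then either every value of $\lambda_{2,3}$ fits or none does. Generic identification disregards such exceptional matrices. *Numerical identification*, introduced by Dörfler et al. [5], takes $\Sigma$ as part of the input.

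Dörfler et al. showed that numerical identification is $\forall\mathbb R$-hard. Their reduction uses almost all possible bidirected edges, whereas diagrams drawn in applications usually have few. This leads to the question of this paper: *which patterns of confounding, and which patterns of direct effects, make numerical identification hard?* Deleting an edge gives a submodel, so we consider classes of patterns that are closed under taking subgraphs.

**Previous Work.** The closest work is [5], which also gives matching upper bounds. To our knowledge, the complexity of the numerical problem on restricted graph classes has not been classified.

More is known for the notions that depend only on the graph. Global identifiability has a graphical characterization [7]. For generic identifiability, there are efficient sufficient conditions such as the half-trek criterion [9], and there are degree-bounded symbolic methods [13]. Tian [17] decomposed a model along the components of its bidirected part, and he treated a class that includes all graphs in which these components are cliques [18]. Tree-shaped models were studied in [20] and solved in randomized polynomial time in [12, 3]. Recently, van der Zander [19] gave a deterministic criterion for them. These algorithms rely on genericity. For instance, they discard equations of rank one, which for a specific $\Sigma$ can express a choice between two alternatives. For a different causal problem, satisfiability in Pearl's hierarchy, tractable structural restrictions were found in [10].

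**Our Contribution.** Our results hold for numerical identifiability and for numerical edge identifiability. With the complementary classes $\exists\mathbb R$ and $\mathsf{NP}$, they also hold for feasibility.

- We classify all subgraph-closed classes of bidirected parts (Theorem 13). Bounded component size gives polynomial time, and every other class is $\forall\mathbb R$-hard. The main step is hardness for paths and for stars. It persists on graphs that the half-trek criterion identifies generically.
- We classify all subgraph-closed classes of directed parts (Theorem 14). In particular, tree-shaped models can be handled in deterministic polynomial time for *every* $\Sigma$. The problem is already hard if only two nodes have children.
- We classify the restrictions that forbid one induced subgraph in the bidirected part (Corollary 2).
- We show that the problem is $\forall\mathbb R$-hard when the whole graph has bounded degree, and $\mathsf{coNP}$-hard when it also has bounded treewidth. If directed cycles are allowed, it is $\forall\mathbb R$-hard without any confounding (Section 8).

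## 2 Preliminaries

### 2.1 The Problems of Numerical Identification

Let $G=(V,D,B)$ be a mixed graph with *directed part* $(V,D)$ and *bidirected part* $(V,B)$. Except in Theorem 16, the directed part is acyclic. The parents of $v$ are denoted by $\mathrm{pa}(v)$. A pair of distinct nodes that is not in $B$ is a *missing edge*, and the connected components of $(V,B)$ are the *districts*. We put

$$\mathrm{end}(D)=|\{v:\mathrm{pa}(v)\neq\emptyset\}|,\qquad \mathrm{exc}(D)=|D|-\mathrm{end}(D).$$

The first number counts the endogenous nodes. The second, the *excess*, is the number of edges one has to delete to leave every node with at most one parent.

Throughout, $\Sigma$ is a positive definite matrix of rational numbers given in binary. The *fiber* $\mathcal F_G(\Sigma)$ is the set of solutions $(\Lambda,\Omega)$ of (1) in which $\Lambda$ is supported on $D$, and $\Omega$ is positive definite and zero on all missing edges.

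We regard the $X_v$ as a basis of a Euclidean space with $\langle X_v,X_w\rangle=\sigma_{v,w}$. A candidate $\Lambda$ has the *residuals* $u_v=X_v-\sum_p\lambda_{p,v}X_p$. They are linearly independent, and (1) says that $\Omega$ is their Gram matrix. This gives the following standard description.

**Lemma 1** ([6])**.** *The projection to $\Lambda$ is a bijection from $\mathcal F_G(\Sigma)$ onto the set of matrices supported on $D$ that satisfy $\langle u_v,u_w\rangle=0$ for every missing edge $\{v,w\}$. Written out, this equation is*

$$\sigma_{v,w}-\sum_{p}\lambda_{p,v}\sigma_{p,w}-\sum_{q}\lambda_{q,w}\sigma_{v,q}+\sum_{p,q}\lambda_{p,v}\lambda_{q,w}\sigma_{p,q}=0,\tag{2}$$

*where $p$ ranges over $\mathrm{pa}(v)$ and $q$ over $\mathrm{pa}(w)$.*

We study three problems from [5]. *Feasibility* asks whether $\mathcal F_G(\Sigma)$ is nonempty. Under the promise that it is, *numerical identifiability* asks whether it has exactly one element, and *numerical edge identifiability* asks whether a specified $\lambda_{p,v}$ is constant on it.

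**Definition 1.** A class of mixed graphs is *easy* if all three problems can be solved in polynomial time for $G$ in the class. It is *hard* if, for $G$ in the class, feasibility is $\exists\mathbb R$-hard and both identifiability problems are $\forall\mathbb R$-hard.

By the upper bounds of [5], on a hard class the problems are complete for the promise versions of $\exists\mathbb R$ and $\forall\mathbb R$, respectively.

### 2.2 Polynomial Equations over the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations. It contains $\mathsf{NP}$, and $\forall\mathbb R$ consists of the complementary problems. Introducing a variable for each intermediate value brings all equations into the forms

$$ab=c,\qquad a+b=c,\qquad a=b,\qquad a=1,\qquad a=0,$$

and this preserves the solutions bijectively. The resulting $\exists\mathbb R$-complete problem is called QUAD [16, 5].

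Our algorithms use the following results. All coefficients are rational.

**Lemma 2** (Grigoriev and Pasechnik [11])**.** *For fixed $k$, the real solvability of $k$ quadratic equations together with any number of linear equations is decidable in polynomial time.*

This follows from [11, Corollary 1.6], applied to the sum of the squares after the linear equations have been eliminated.

**Lemma 3** ([2, 15])**.** *(a) For a fixed number of variables, one can eliminate quantifiers, and list all sign vectors attained by a given set of polynomials, in time polynomial in the input length and the degrees. (b) The real solvability of one equation of degree four in $\nu$ variables is decidable in time $2^{O(\nu)}$ times a polynomial in the input length.*

## 3 Systems of inversions

Our gadgets divide by variables, so we need a source problem in which no variable can vanish. We adapt the problem ETR-INV of Abrahamsen, Adamaszek, and Miltzow [1], including their way of computing squares from reciprocals. Our version has no range constraints and preserves the number of solutions.

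**Definition 2.** An *inversion system* has variables $x_1,\bar x_1,\dots,x_m,\bar x_m$ and contains all equations $x_i\bar x_i=1$. Its other equations have the form $x=1$ or $x+y=z$, where $x,y,z$ are among the $2m$ variables and $z\notin\{x,\bar x,y,\bar y\}$. Here $\bar{\bar x}$ means $x$.

**Lemma 4.** *From a QUAD instance with variables $\xi_1,\dots,\xi_k$, one can compute in polynomial time an inversion system whose solutions are in bijection with those of the instance. Under this bijection, $x_1=1+\xi_1^2$.*

*Proof.* Replace each product $ab=c$ by $d=a+b$ and $d^2=a^2+b^2+2c$, with a new variable $d$. All equations are now linear in the variables and their squares. Next, replace each variable $\xi$ by the three positive quantities

$$s=1+\xi^2,\qquad s_\pm=1\pm\xi+\xi^2 .$$

Since $\xi=s_+-s$ and $\xi^2=s-1$, the equations become linear. Put $P(t)=t^2+t$. A triple $(s,s_+,s_-)$ has the above form exactly if

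$$s_++s_-=2s,\qquad P(s_+)+P(s_-)+2=2P(s)+2s.\tag{3}$$

Indeed, the first equation says that $s_\pm=s\pm\xi$ for some $\xi$, and the second then says that $\xi^2+1=s$. We add (3) to the system.

For each $t\in\{s,s_+,s_-\}$, introduce variables $t',w$ with $t'=t+1$ and $1/t'+1/w=1/t$. For nonzero $t,t',w$, the latter equation is equivalent to $w=P(t)$. So we may write $w$ for $P(t)$ in (3).

All equations are now linear in the variables and their reciprocals, with bounded integer coefficients. Represent the constant 1 by a variable. In each equation, move the negative terms to the other side and add $1+1$ to both sides. Evaluate each side by a chain of additions with fresh variables, and use the same fresh variable for the two totals. Finally, pair every variable with its reciprocal.

Every solution of the instance extends to the new system, because all values introduced are positive. Conversely, every solution of the new system gives a solution of the instance and is determined by it. ∎

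We say that $(G,\Sigma)$ *encodes* an inversion system if the solutions of the system are in bijection with $\mathcal F_G(\Sigma)$ in such a way that $x_1$ is the coefficient of a designated edge.

**Corollary 1.** *A class is hard if every inversion system can be encoded in polynomial time with $G$ in the class.*

*Proof.* For feasibility, this follows from Lemma 4. For the other two problems, we plant a solution as in [5, Lemma 1]. Replace an instance $p_j(\xi)=0$ by the equations $y(y-1)=0$, $y\xi_i=0$, and $(y-1)p_j=0$. Convert these into a QUAD instance with first variable $y$, apply Lemma 4, and encode the result. The fiber has exactly one point with $x_1=2$. Its other points have $x_1=1$, and they exist exactly if the original instance is solvable. ∎

In the constructions below, $S$ is an inversion system with $m$ pairs of variables.

## 4 Hardness for Paths and Stars of Bidirected Edges

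The goal of this section is the following theorem.

**Theorem 5.** *The acyclic mixed graphs whose bidirected part is a path form a hard class. The same holds for stars.*

With so few bidirected edges, almost every pair of nodes contributes an equation (2), and we cannot choose these equations independently. We will instead place each residual in an affine subspace of our choice. The nonlinear constraints then come from orthogonality alone.

Let $B_0$ be a graph on $C=\{0,\dots,N\}$, and let each $v\in C$ have a list of rational affine equations on $\mathbb R^C$. A *frame* is a tuple of vectors

$$\ell_v\in e_v+\mathrm{span}(e_0,\dots,e_{v-1}),\qquad v\in C,$$

such that $\ell_v$ satisfies the equations of $v$, and $\ell_v\perp\ell_w$ for all distinct $v,w$ that are not adjacent in $B_0$. Here the $e_v$ are the standard basis vectors.

**Lemma 6.** *One can compute in polynomial time a pair $(G,\Sigma)$ whose fiber is in bijection with the frames, with $\lambda_{w,v}=-\ell_v(w)$ for $w<v$ in $C$. The bidirected part of $G$ consists of $B_0$ and isolated nodes.*

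*Proof.* Since $\ell_v(v)=1$, each equation of $v$ can be written as $\langle g,\ell_v\rangle=0$. For each equation, create a parentless *helper* $z$ that belongs to $v$, and put $g_z=g$. The children of $z$ are all nodes of $C$ except $v$. Add the edges $w\to v$ for all $w<v$ in $C$.

Let $Z$ be the set of helpers, and let $\Sigma$ be the Gram matrix of the following basis of $\mathbb R^{C\cup Z}$:

$$X_z=e_z\quad(z\in Z),\qquad X_w=e_w+\sum_{z\in Z}g_z(w)\,e_z\quad(w\in C).$$

Given $\Lambda$, put $\ell_v=e_v-\sum_{w\in C}\lambda_{w,v}e_w$. Then $u_z=e_z$ and

$$u_v=\ell_v+\sum_{z\in Z}\bigl(\langle g_z,\ell_v\rangle-\lambda_{z,v}\bigr)e_z .$$

The equations of the missing edges between helpers hold trivially. The missing edge $\{z,v\}$ says that $\lambda_{z,v}=\langle g_z,\ell_v\rangle$. If $z$ is a parent of $v$, this only fixes $\lambda_{z,v}$. Otherwise $z$ belongs to $v$, and we obtain the prescribed equation. Once these conditions hold, $u_v=\ell_v$. So the missing edges inside $C$ give exactly the orthogonality conditions of a frame. ∎

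**The path.** Let $B_0$ be the path

$$N\leftrightarrow s_0\leftrightarrow p_1\leftrightarrow q_1\leftrightarrow r_1\leftrightarrow s_1\leftrightarrow p_2\leftrightarrow\cdots\leftrightarrow s_m .$$

Number its nodes so that $s_0=0$, $s_{i-1}<p_i<r_i<q_i<s_i$, and $N$ is last. Note that $r_i$ precedes $q_i$. Using affine equations, we prescribe the shapes

$$\ell_{p_i}=e_{p_i}-\alpha_ie_{s_{i-1}},\qquad \ell_{r_i}=e_{r_i},$$

$$\ell_{q_i}=e_{q_i}-\beta_i(e_{p_i}+e_{r_i}),\qquad \ell_{s_i}=e_{s_i}-e_{r_i}-\gamma_ie_{q_i},$$

where $\alpha_i,\beta_i,\gamma_i$ are free. Among these vectors and $\ell_0=e_0$, the only nonadjacent pairs with intersecting supports are the pairs $\{q_i,s_i\}$. Their orthogonality says that $\gamma_i=\beta_i$.

Write $\ell_N=e_N+h$, and put $x_i=h(p_i)$ and $\bar x_i=h(s_i)$. The equations of $N$ are $h(0)=1$, all $h(q_i)=1$, and the linear equations of $S$. The node $N$ is adjacent only to $0$, so its orthogonality conditions are

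$$x_i=\alpha_i\,h(s_{i-1}),\qquad h(r_i)=0,\qquad 1=\beta_ix_i,\qquad \bar x_i=\gamma_i .$$

They imply $x_i\bar x_i=1$. Conversely, a solution of $S$ determines exactly one frame, since every $h(s_{i-1})$ is nonzero. Moreover, $\lambda_{0,p_1}=\alpha_1=x_1$.

**The star.** Let $B_0$ have center $0$ and leaves $1,\dots,N$. For $a\in\mathbb R^N$, put

$$h_t=e_0+a_1e_1+\dots+a_te_t,\qquad n_t=\|h_t\|^2=1+a_1^2+\dots+a_t^2 .$$

The following parametrization is that of the classical Helmert matrices [14].

**Lemma 7.** *If no affine equations are imposed, the frames of the star are in bijection with the vectors $a\in\mathbb R^N$ via*

$$\ell_t=e_t-\frac{a_t}{n_{t-1}}\,h_{t-1},\qquad t=1,\dots,N.$$

*The orthogonal complement of $\ell_1,\dots,\ell_t$ in $\mathrm{span}(e_0,\dots,e_t)$ is spanned by $h_t$.*

*Proof.* We use induction on $t$. The vector $e_t$ is orthogonal to $\ell_1,\dots,\ell_{t-1}$. Hence $\ell_t$ is orthogonal to them exactly if $\ell_t-e_t$ is a multiple of $h_{t-1}$, and this multiple defines $a_t$. The vector $h_t=h_{t-1}+a_te_t$ is also orthogonal to them, and $\langle h_t,\ell_t\rangle=a_t-a_t=0$. It spans the complement, which has dimension one. ∎

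Let $f(a)=f_0+\sum_{1\le j<t}f_ja_j$ be an affine form. By Lemma 7, the affine equation $\sum_{0\le j<t}f_j\,\ell_t(j)=-c$ is equivalent to

$$a_t\,f(a)=c\,n_{t-1}.\tag{4}$$

So we can impose any equation of the form (4). At the last leaf, we impose $a_N=n_{N-1}$, which determines $a_N$ and makes it nonzero. Using $t=N$ and $c=0$, we can then impose arbitrary affine equations on $a_1,\dots,a_{N-1}$.

Take $N=5m+1$. Let $a_1,\dots,a_{2m}$ be the variables of $S$, with $a_1=x_1$, and impose the linear equations of $S$. Each pair $x,\bar x$ receives three further consecutive leaves $t,t+1,t+2$, with the equations

$$a_t(x+\bar x)=n_{t-1},\qquad a_{t+1}=1,\qquad a_{t+2}=a_t+x,\qquad a_{t+2}(a_t+\bar x)=n_{t+1}.\tag{5}$$

The outer two have the form (4), and the inner two are affine. Given the first three, the fourth reads

$$a_t^2+n_{t-1}+x\bar x=n_{t-1}+a_t^2+1,$$

that is, $x\bar x=1$. Conversely, $x\bar x=1$ implies $x+\bar x\ne0$. So the equations (5), taken in the order of the leaves, extend every solution of $S$ to exactly one frame. Moreover, $\lambda_{0,1}=a_1/n_0=x_1$.

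*Proof of Theorem 5.* By Lemma 6, both constructions encode $S$. It remains to make the helpers part of the path or the star.

For the path, give $N$ an additional equation $0=0$. Extend the path beyond $N$ by the helper of this equation and then by all other helpers. This removes only equations that hold identically.

For the star, the center has no equations, so all helpers are its parents. Replace every edge $z\to0$ by $z\leftrightarrow0$. This removes the unknown $\lambda_{z,0}$ together with the equation that fixed it, and no other equation contains this unknown.

In both cases we still have an encoding of $S$, and Corollary 1 applies. ∎

**Remark 8.** The graphs in Theorem 5 can be chosen generically identifiable. Give each $v\in C$ another $v$ copies of the equation $0=0$. Match their helpers to $0,\dots,v-1$ along single edges, and join each helper in $\mathrm{pa}(v)$ to itself by the trivial trek. This is a system of half-treks to $\mathrm{pa}(v)$ with no sided intersection. Its sources are parentless and have no bidirected edge to $v$. Hence the half-trek criterion [9, Theorem 1] applies, and its ordering condition is empty.

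## 5 Hardness for Six Patterns of Directed Edges

We now restrict the directed part and leave the bidirected part free. Consider the following graphs, in which nodes are distinct unless stated otherwise.

- The *collider graph* $C^j_k$ has the edges $a_i\to v_i\leftarrow b_i$ for $i=1,\dots,k$. For $j\ge1$, all $a_i$ are the same node. For $j=2$, all $b_i$ are the same node as well.
- The *hub graph* $H^j_k$ has the edges $p_i\to r$ and $a_i\to v_i$ for $i=1,\dots,k$. For $j\ge1$, all $a_i$ are the same node. For $j=2$, this node is $r$.

With $j\in\{0,1,2\}$, this gives six families. The reduction in [5] uses the pattern $H^0$.

**Theorem 9.** *For each of the six families, the mixed graphs whose directed part is a member of the family together with isolated nodes form a hard class.*

**Observation 10.** *Suppose that all entries of $\Sigma$ are specified except the variances of the childless nodes, and that the block $A$ of the nodes with children is positive definite. Then $\Sigma$ can be completed to a positive definite matrix in polynomial time. The completion does not affect the equations (2).*

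*Proof.* The variance of a childless node does not occur in (2). Give all these variances the value $K$. The Schur complement of $A$ is then $KI+E$ for a known rational matrix $E$. Choose $K$ larger than all absolute row sums of $E$. ∎

From now on, unspecified off-diagonal entries of $\Sigma$ are zero. A *probe* for $v$ is a new node $z$ without directed edges such that $\{z,v\}$ is missing. By (2), it imposes the equation $\sum_p\sigma_{p,z}\lambda_{p,v}=\sigma_{v,z}$, whose coefficients we can choose freely.

*Proof of Theorem 9.* All pairs that we do not declare missing are bidirected edges. If the $a_i$ are distinct, they get variance 2 and mutual covariances 1. If they coincide, the common node gets variance 1. In either case, their block is positive definite, and $\sigma_{a_i,a_{i'}}=1$ for $i\ne i'$.

*Collider graphs.* Treat the $b_i$ in the same way. Associate with $v_i$ the point $P_i=(\lambda_{a_i,v_i},\lambda_{b_i,v_i})\in\mathbb R^2$. A missing edge $\{v_i,v_{i'}\}$ with $\sigma_{v_i,v_{i'}}=-c$ imposes $P_i\cdot P_{i'}=c$. A probe confines a point to a line.

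For each variable $x$ of $S$, take a point $P_x=(x,0)$ on the first axis. Impose $P_x\cdot P_{\bar x}=1$, and express the equations $x=1$ by probes. For each equation $x+y=z$, take three new points $R\in\mathbb R(1,1)$, $R'\in\mathbb R(1,-1)$, and $Q=(q,q')$. Impose

$$R\cdot P_x=R'\cdot P_y=Q\cdot P_{\bar z}=1,\qquad Q\cdot R=Q\cdot R'=2.\tag{6}$$

The first three equations give $R=(1,1)/x$, $R'=(1,-1)/y$, and $q=z$. The last two then say that $z+q'=2x$ and $z-q'=2y$. So (6) is solvable exactly if $x+y=z$, and in that case its solution is unique.

*Hub graphs.* Index the nodes $p_x,a_x,v_x$ by the variables $x$ of $S$. Give the $p_x$ variance 1, and let $\lambda_{p_x,r}$ represent $x$. Probes for $r$ impose the linear equations of $S$. Set $\sigma_{r,a_x}=1$, which for $j=2$ agrees with the variance chosen above.

A missing edge $\{r,v_x\}$ with $\sigma_{p_x,v_x}=-1$ now imposes $\lambda_{a_x,v_x}=\lambda_{p_x,r}$. A missing edge $\{v_x,v_{\bar x}\}$ with $\sigma_{v_x,v_{\bar x}}=-1$ imposes $\lambda_{a_x,v_x}\lambda_{a_{\bar x},v_{\bar x}}=1$. Together they give $x\bar x=1$.

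In both cases, Observation 10 completes the encoding, and Corollary 1 applies. ∎

## 6 Polynomial-Time Upper Bounds

**Theorem 11.** *For every fixed $k$, each of the following conditions defines an easy class:*

*(a) every district contains at most $k$ missing edges;*

*(b) $\mathrm{end}(D)\le k$;*

*(c) $\mathrm{exc}(D)\le k$.*

*If all districts have at most $s$ nodes, the three problems can be solved in time $2^{O(s^2)}$ times a polynomial in the input length.*

Part (c) rests on the next lemma. The use of Möbius transformations and the distinction between equations of rank one and rank two are due to Gupta and Bläser [12]. We treat the equations of rank one by 2-SAT, in the spirit of the 0/1/all constraints of [4].

**Lemma 12.** *Fix $d$. One can decide in polynomial time the real solvability of a rational system in unknowns $t\in\mathbb R^d$ and $y_1,\dots,y_n$ whose equations are of the following kinds:*

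*(i) equations of degree at most two in $t$;*

*(ii) $f(t)\,y_v=g(t)$, with $f$ and $g$ affine;*

*(iii) $\alpha y_vy_w+\beta y_v+\gamma y_w+\delta=0$, with $v\ne w$ and constant coefficients.*

*Proof.* Call an equation of kind (iii) *regular* if $\alpha\delta\ne\beta\gamma$. In that case, $\alpha y_v+\gamma$ and $\beta y_v+\delta$ have no common zero. So the equation says that $y_w$ is the image of $y_v$ under an invertible Möbius transformation.

Consider the graph on $\{1,\dots,n\}$ formed by the regular equations. In each component $K$, choose a spanning tree and a root variable $z_K$. Multiplying $2\times2$ matrices along the tree gives $y_v=M_v(z_K)$ for all $v\in K$. The $M_v$ are invertible Möbius transformations with rational coefficients of polynomial bit size.

Let $\Phi_K(t,z_K)$ state that all $M_v(z_K)$ with $v\in K$ are finite and satisfy the regular equations and the equations (ii) of $K$. After clearing denominators, this is a quantifier-free formula of polynomial size in $d+1$ variables.

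If $\alpha\delta=\beta\gamma$, the left side of (iii) factors over $\mathbb Q$ into an affine function of $y_v$ and an affine function of $y_w$. Given the formulas $\Phi_K$, each factor vanishes always, never, or exactly if $z_K=\rho$ for one computable rational $\rho$. So these equations become clauses with at most two atoms $[z_K=\rho]$ and no negations.

Fix a $t$ that satisfies (i). We claim that it extends to a solution exactly if both of the following hold.

1. For every $K$, there is a $z$ with $\Phi_K(t,z)$.
2. The following 2-CNF formula in the occurring atoms is satisfiable. It consists of the above clauses, the clauses $\neg[z_K=\rho]\vee\neg[z_K=\rho']$ for $\rho\ne\rho'$, and the clauses $\neg[z_K=\rho]$ for which $\Phi_K(t,\rho)$ fails.

Necessity is clear. For sufficiency, take a satisfying assignment. Put $z_K=\rho$ if $[z_K=\rho]$ is true. If no atom of $K$ is true, choose $z_K$ by condition 1. This can only make further atoms true, so the clauses without negations remain satisfied.

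Now eliminate the quantifier in condition 1, separately for each $K$. Then (i), condition 1, and the formula in condition 2 depend on $t$ only through the signs of polynomially many polynomials of polynomial degree and bit size. By Lemma 3(a), we can list the attained sign vectors in polynomial time. For each of them, we check (i) and condition 1 and solve one 2-SAT instance. ∎

*Proof of Theorem 11.* A coefficient $\lambda$ is nonconstant on the fiber exactly if the *doubled system* is solvable. This system consists of two copies of the equations (2) and the equation $\tau(\lambda-\lambda')=1$, where $\tau$ is new. Numerical identifiability means that all coefficients are constant. So it suffices to decide the solvability of the original system and of the doubled systems.

(a) We use Tian's decomposition [17] in a form that holds for every $\Sigma$. Sort the nodes topologically, and compute the rational factorization $\Sigma=U^T\Delta U$, with $U$ unit upper triangular and $\Delta$ positive diagonal. For a candidate $\Lambda$, the matrix $L=U(I-\Lambda)$ is unit upper triangular, and $\Omega=L^T\Delta L$.

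The matrix $\Omega$ vanishes between different districts exactly if $L$ does. One direction is immediate. For the other, factor the block of each district separately and use the uniqueness of the factorization.

We may therefore replace the missing edges between districts by the equations $L_{w,v}=0$, for $w$ and $v$ in different districts. Such an equation is linear and involves only coefficients of edges into $v$. So the system splits into independent subsystems, one per district, each with at most $k$ nonlinear equations. To test a coefficient, we double only its own subsystem. Lemma 2 now applies.

If a district has $s$ nodes, its columns of $L$ have at most $\binom s2$ free entries, and these determine its columns of $\Lambda$. After the linear equations are solved, the doubled subsystem thus has $O(s^2)$ unknowns. Summing the squares of the equations and applying Lemma 3(b) gives the stated running time.

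(b) Equation (2) is linear unless both $v$ and $w$ have parents. So the doubled system has at most $2\binom k2+1$ nonlinear equations, and Lemma 2 applies.

(c) Let $t$ consist of the queried coefficient, if there is one, and of all coefficients of edges into nodes with at least two parents. These are at most $2k+1$ unknowns. Every other unknown $y_v$ is the coefficient of the only edge into a node $v$. Hence each equation (2) is of one of the kinds in Lemma 12. The same holds for the doubled system, with $d\le4k+3$. ∎

## 7 The Dichotomies

Classes of graphs are understood to be closed under isomorphism. A subgraph is obtained by deleting nodes and edges.

**Theorem 13.** *Let $\mathcal B$ be a class of undirected graphs closed under taking subgraphs. The class of acyclic mixed graphs with bidirected part in $\mathcal B$ is easy if the connected graphs in $\mathcal B$ have bounded size, and it is hard otherwise.*

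*Proof.* The first claim follows from Theorem 11(a). A connected graph with bounded degree and bounded path length has bounded size. So in the second case, $\mathcal B$ contains arbitrarily large stars or arbitrarily long paths. It then contains all stars or all paths, and Theorem 5 applies. ∎

Our results also settle the classes defined by one forbidden induced subgraph. These need not be closed under deleting edges.

**Corollary 2.** *Fix a graph $F$. The class of acyclic mixed graphs whose bidirected part has no induced copy of $F$ is easy if $F$ is an induced subgraph of the path on three nodes, and it is hard otherwise.*

*Proof.* In the first case, all districts are cliques, and Theorem 11(a) applies with $k=0$.

If $F$ is not an induced subgraph of any star, hardness follows from Theorem 5. Every remaining $F$ has three pairwise nonadjacent nodes. So it suffices to check that the missing edges of the collider construction contain no triangle. In the graph of missing edges, the probes have degree one, and the points $P_x$ induce a matching. In (6), the two neighbors of $R$ are not adjacent because $x\ne\bar z$, and the same holds for $R'$. A triangle through $Q$ would have to contain $R$ or $R'$. ∎

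**Theorem 14.** *Let $\mathcal D$ be a class of directed acyclic graphs closed under taking subgraphs. The class of mixed graphs with directed part in $\mathcal D$ is easy if $\min\{\mathrm{end}(D),\mathrm{exc}(D)\}$ is bounded on $\mathcal D$, and it is hard otherwise.*

*Proof.* If the minimum is bounded, each input falls under part (b) or part (c) of Theorem 11.

Now let it be unbounded. A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *core*. Every sufficiently large family of sets of size at most three contains a sunflower with any prescribed number of sets [8]. Fix $k$. We show that $D$ contains some $C^j_k$ or $H^j_k$ once $\mathrm{end}(D)$ and $\mathrm{exc}(D)$ are both large enough.

For each node $v$ with at least two parents, form a triple from $v$ and two of its parents. We call $v$ its head. These triples are distinct, since the head is the topologically last element. Suppose that $k+2$ of them form a sunflower. Discard the at most two triples whose heads lie in the core. Any $k$ of the others form $C^j_k$, where $j$ is the size of the core.

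If there is no such sunflower, the number of nodes with at least two parents is bounded in terms of $k$. Since the excess is large, some node $r$ has at least $3k$ parents. For every other endogenous node $v$, form a pair from the head $v$ and one of its parents. Since $\mathrm{end}(D)$ is large, $k+2$ of these pairs form a sunflower.

At most one of these pairs has its head in the core, and at most one contains $r$ outside the core. Discard them and keep $k$ of the others. They cover at most $2k$ nodes, so $k$ parents of $r$ avoid them. We obtain $H^0_k$ if the core is empty, $H^2_k$ if the core is $\{r\}$, and $H^1_k$ otherwise.

One of the six families occurs for infinitely many $k$. Each of its members, with any number of isolated nodes added, is a subgraph of every sufficiently large member, and so it lies in $\mathcal D$. Theorem 9 completes the proof. ∎

## 8 A note on sparse and on cyclic graphs

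Each dichotomy restricts one part of the graph and allows the other to be dense. Making both parts sparse is not enough for tractability.

**Theorem 15.** *The acyclic mixed graphs in which every node is adjacent to at most nine others form a hard class. On a subclass of bounded treewidth, feasibility is $\mathsf{NP}$-hard and both identifiability problems are $\mathsf{coNP}$-hard.*

*Proof.* By a *network* we mean a simple graph of maximum degree three with the following constraints. Every node has one variable, a *port*, for each incident edge, and at most two affine equations on its ports. The two ports of an edge have product 1.

We turn a network into a mixed graph. For each edge $\{v,w\}$, add a common parent $p$ of variance 1, and set $\sigma_{v,w}=-1$. The ports are $\lambda_{p,v}$ and $\lambda_{p,w}$. Express each affine equation by a probe, and complete $\Sigma$ by Observation 10. The only bidirected edges join each $p$ to its two children, and each probe for $v$ to the parents and the network neighbors of $v$.

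By (2), the missing edges give the constraints of the network and otherwise only $0=0$. A network node is adjacent to at most three parents and six probes. Every other node is adjacent to at most six nodes.

Call a network node a *copy node* if its equations make all its ports equal. To encode $S$, take a sufficiently long path of copy nodes for each pair $x,\bar x$. Their values alternate between $x$ and $\bar x$. Each linear equation of $S$ gets one node. For every occurrence of a variable $y$ in the equation, join this node to a previously unused copy node with value $\bar y$. Corollary 1 gives the first claim.

For the second claim, take a Subset Sum instance with positive integers $w_1,\dots,w_{k-1}$ and a positive target $-w_k$. A triangle of copy nodes has exactly two solutions, with a common value $y_i=\pm1$. For $i=1,\dots,k$, attach such a triangle to a node with the equation

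$$s_i=s_{i-1}+w_i(1-y_i),$$

where $s_0=s_k=1$ are constants. Join consecutive nodes of this kind through a copy node that passes on $s_i$. All $s_i$ are odd integers and hence invertible.

The solutions correspond to the subsets $\{i:y_i=-1\}$ of total weight zero. The empty set is one of them, and every other one contains $k$. So the fiber is a single point, and the port $y_k$ is constant, exactly if the instance has no solution. For feasibility, add the equation $y_k=-1$ to the last node of the chain.

This network has treewidth two. Group each network node with its probes, and assign each parent to the group of one of its children. The groups have at most six nodes, and edges run only within a group or between the groups of network neighbors. So the mixed graph has bounded treewidth. ∎

For cyclic graphs, one adds to the definition of the fiber the condition that $I-\Lambda$ is invertible [9, 5]. With this condition, Lemma 1 still holds. However, the easy case of Theorem 13 disappears.

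**Theorem 16.** *The mixed graphs with $B=\emptyset$ in which all directed cycles pass through one node form a hard class.*

*Proof.* Apply Lemma 6 to the star construction of Section 4. Delete all bidirected edges, and add $t\to0$ for every leaf $t$. The computation of the residuals in Lemma 6 is unchanged, except that $\ell_0$ can now be any vector with $\ell_0(0)=1$. By Lemma 7, the new missing edges $\{0,t\}$ say exactly that $\ell_0=h_N$. The residuals are then nonzero and pairwise orthogonal, so $I-\Lambda$ is invertible. Hence the new graph still encodes $S$, and Corollary 1 applies. ∎

## 9 Conclusion

We have determined the complexity of numerical identification under every subgraph-closed restriction of either part of an acyclic mixed graph. Unless $\mathsf P=\exists\mathbb R$, such a restriction is tractable only because of small districts, few endogenous nodes, or small excess. The results also bear on estimation, since a positive definite sample covariance matrix is feasible exactly if the model attains the likelihood of the saturated Gaussian model. Deciding this is $\exists\mathbb R$-hard on all our hard classes.

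We leave open the classification of classes that restrict both parts at once. In particular, we do not know whether numerical identifiability is $\forall\mathbb R$-hard at bounded treewidth. Our lower bounds also use exactly specified matrices, and it would be interesting to know which of them survive random perturbations of the parameters.

## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. In *STOC*, 2018.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[3] Y. Briefs and M. Bläser. Faster generic identification in tree-shaped structural causal models. In *NeurIPS*, 2025.

[4] M. Cooper, D. Cohen, and P. Jeavons. Characterising tractable constraints. *Artificial Intelligence*, 65, 1994.

[5] J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

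[6] M. Drton. Algebraic problems in structural equation modeling. arXiv:1612.05994, 2016.

[7] M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39, 2011.

[8] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[9] R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40, 2012.

[10] R. Ganian, M. Gründel, and S. Wietheger. Gateways to tractability for satisfiability in Pearl's causal hierarchy. arXiv:2511.08091, 2025.

[11] D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14, 2005.

[12] A. Gupta and M. Bläser. Identification for tree-shaped structural causal models in polynomial time. In *AAAI*, 2024.

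[13] B. Hollering, P. Misra, and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

[14] H. O. Lancaster. The Helmert matrices. *American Mathematical Monthly*, 72, 1965.

[15] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13, 1992.

[16] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60, 2017.

[17] J. Tian. Identifying direct causal effects in linear models. In *AAAI*, 2005.

[18] J. Tian. Parameter identification in a class of linear structural equation models. In *IJCAI*, 2009.

[19] B. van der Zander. Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.

[20] B. van der Zander, M. Wienöbst, M. Bläser, and M. Liśkiewicz. Identification in tree-shaped linear structural causal models. In *AISTATS*, 2022.
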